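\documentclass[10pt,conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\Age}{\mathrm{Age}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Optimal Regret--Freshness Tradeoffs for Learning-based Scheduling in Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller in an intelligent Internet-of-Things (IoT) system must learn which of its $N$ wireless sources send valuable packets, while keeping its information about all of them fresh. Li (2021) gave a scheduler with running average total age $O(N^2\eta/p_{\min})$ and regret $O(NT/\eta+\sqrt{NKT\log T})$, where $K$ is the largest schedule size and $p_{\min}$ is the smallest channel availability. We propose a maximum-weight scheduler that multiplies each link's age by its own running average and needs no channel statistics. For any age budget $A$ above a constant multiple of the smallest attainable age, it meets the budget with regret $O(\kappa N^2T/A+\sqrt{NKT})$. Here $\kappa\le K$ is the number of links that one link can displace, which is a constant in common interference models. The first term improves the earlier one by a factor of order $N/(\kappa p_{\min})$, and we prove a matching lower bound. The scheduler is also nearly optimal in each individual network. No policy with at most half of its age can lower the regret by more than $O(\sqrt{T})$, even if that policy knows the mean rewards and all future channel states. The factor two cannot be reduced in polynomial time unless $\mathrm{P}=\mathrm{NP}$.
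\end{abstract}

\section{Introduction}

An intelligent IoT system makes decisions from the reports of many sensors that share a wireless medium. The sensors differ in how useful their packets are, and the controller discovers this only by receiving packets. If it serves only the sources that look best, its information about the others becomes stale. A scheduler therefore has two costs to balance: the cumulative regret in packet value, and the Age-of-Information (AoI).

Li \cite{li} formulated this problem and proposed the Learning-based Age-Efficient Scheduling (LAES) Algorithm, whose link weight is the age plus $\eta$ times an Upper Confidence Bound (UCB) estimate. Propositions 1 and 2 of \cite{li} show that
\begin{align}
\label{eqn:old}
\Age(T)\le\frac{(\eta+1)N^2}{p_{\min}},\qquad
\Reg(T)\le\frac{NT}{\eta}+2\sqrt{6NKT\log T}+N\Big(1+\frac{5\pi^2}{12}\Big).
\end{align}
For an age budget $A$, these bounds put the price of freshness at about $N^3T/(p_{\min}A)$. This leaves two questions. What is the true price in the worst case? And can one simple scheduler approach the best tradeoff of the particular network in which it runs? We answer both. Our contributions are the following.

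$\bullet$ We design a maximum-weight scheduler whose age weights tune themselves (cf. Section \ref{sec:algorithm}). Like LAES, it solves one maximum-weight problem per slot and uses neither the horizon nor the channel statistics.

$\bullet$ We show that it meets an age budget $A$ at every horizon with regret at most $64\kappa N^2T/A+20\sqrt{NKT}$ (cf. Propositions \ref{prop:age} and \ref{prop:regret}). This holds for all budgets above a constant multiple of the smallest attainable age. The bound does not involve $p_{\min}$, and it is minimax optimal up to an absolute constant (cf. Proposition \ref{prop:lower}).

$\bullet$ We show that, in every network, its tradeoff is optimal up to a factor two in age and an additive $O(\sqrt T)$ term in regret (cf. Proposition \ref{prop:instance}). Achieving a smaller factor is NP-hard (cf. Proposition \ref{prop:hard}).

$\bullet$ We exhibit networks in which LAES, for every $\eta$, has an age--regret product $\Omega(\sqrt N)$ times that of our scheduler (cf. Section \ref{sec:examples}). Thus a sharper analysis of LAES could not give the previous result.

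Section \ref{sec:related} discusses earlier work, and Section \ref{sec:model} sets up the model. Section \ref{sec:algorithm} states the algorithm and the results. Section \ref{sec:examples} works out two examples, and Section \ref{sec:conclusion} concludes. Full proofs are in the appendices.

\section{Related Work and Context}
\label{sec:related}

We review the two lines of research that we build on, and then explain what is new in our design.

\textbf{(a) Multi-Armed Bandit:} Without the age objective, the problem is a combinatorial semi-bandit, for which \cite{kveton} gives regret $O(\sqrt{NKT\log T})$ and a lower bound $\Omega(\sqrt{NKT})$. The MOSS index \cite{moss} and its anytime version \cite{anytime} remove the logarithm for ordinary bandits, and \cite{cmoss} removes it for semi-bandits at the cost of factors logarithmic in $K$. Our reward index is of this type. Its analysis (Lemma \ref{lem:learn}) adapts the usual MOSS argument (see also \cite{garivier}), and we claim no new idea there.

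Adding a debt term to a UCB weight appears in \cite{sleeping} for fairness constraints and in \cite{li} for age. Later work treats related models. Huang et al. \cite{huang} study AoI guarantees over unreliable channels. Wu and Li \cite{wu} combine fairness with regularity, and Steiger and Li \cite{steiger} use the head-of-line age of a virtual queue. The last two papers keep weights that are linear in age and obtain tradeoffs of the same form as \eqref{eqn:old}. We know of no earlier matching lower bound or network-by-network guarantee for the model of \cite{li}.

\textbf{(b) Age of Information:} For age minimization alone, Talak, Karaman and Modiano \cite{talak1} show that a stationary randomized policy computed from the channel statistics is within a factor two of optimal. With observed channel states and unknown statistics, which is our setting, they obtain a factor four from a quadratic age weight \cite{talak2}. Our benchmark $\sum_n1/x_n$, where $x_n$ is the delivery rate of link $n$, comes from these papers, and Lemma \ref{lem:count} is a finite-horizon form of their lower bound. A special case of our result improves the factor four to two. Our hardness proof follows the use of Feige's coverage gap \cite{feige} for min-sum set cover by Feige, Lov\'asz and Tetali \cite{flt}. We use the form of that gap stated in \cite{ezra}.

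\textbf{(c) Our Design Philosophy:} Kadota and Modiano \cite{kadota} weight the age of link $n$ by $1/x_n$, where $\mb x$ is the rate vector of the best randomized policy. In our problem that vector depends on unknown rewards and channel statistics. We replace $1/x_n$ by the link's own running average age. This creates a feedback loop, and we do not try to prove that it converges. We instead prove a sample-path inequality that holds for all rates $x_n$ at once (Lemma \ref{lem:path}). It rests on the classical positivity of the Ces\`aro averaging operator (cf. \cite{cesaro}), and it replaces the one-step drift bound in the drift-plus-penalty method \cite{neely}.

\section{System Model}
\label{sec:model}

We use the model of \cite{li}. There are $N$ links and a family $\mc S\subseteq\{0,1\}^N$ of feasible schedules, which we also regard as sets of links. Every link lies in some schedule, and $K$ is the largest size of a schedule. The channel vectors $\mb C(t)\in\{0,1\}^N$, $t=0,1,\ldots$, are i.i.d., with $p_n\triangleq\Pr\{C_n(t)=1\}$ and $p_{\min}\triangleq\min_np_n>0$. The reward vectors $\mb X(t)\in[0,1]^N$ are i.i.d. with unknown mean $\bmu$ and are independent of the channels. Dependence across links is allowed.

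In slot $t$, the scheduler observes $\mb C(t)$ and picks $\mb S(t)\in\mc S$. The delivery vector is the componentwise product $\mb D(t)\triangleq\mb C(t)\circ\mb S(t)$, and $X_n(t)$ is revealed if $D_n(t)=1$. Let $H_n(t)\triangleq\sum_{\tau<t}D_n(\tau)$. The ages obey
\begin{align}
\label{eqn:dyn}
Z_n(0)=0,\qquad Z_n(t+1)=1+Z_n(t)\big(1-D_n(t)\big).
\end{align}
With $r^*\triangleq\bE[\max_{\mb S\in\mc S}\ip{\bmu}{\mb C(t)\circ\mb S}]$, the two performance measures are
\begin{align*}
\Age(T)\triangleq\frac1T\sum_{t=0}^{T-1}\sum_{n=1}^N\bE[Z_n(t)],\qquad
\Reg(T)\triangleq Tr^*-\sum_{t=0}^{T-1}\bE\ip{\bmu}{\mb D(t)}.
\end{align*}
A \emph{scheduler} uses only its past observations, the current channel state and its own randomness. A \emph{policy} $\pi$ is any $\mc S$-valued process, so it may depend on $\bmu$ and on future channel states. We write $\Age^\pi(T)$ and $\Reg^\pi(T)$ for its performance.

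A \emph{stationary rule} draws $\mb S(t)$ from a distribution that depends only on $\mb C(t)$. The rate vectors $\mb x=\bE[\mb D(t)]$ of stationary rules form a polytope $\Lambda$. Define
\begin{align*}
\Delta(\mb x)\triangleq r^*-\ip{\bmu}{\mb x}\in[0,K],\qquad
A^*\triangleq\min_{\mb x\in\Lambda}\sum_{n=1}^N\frac1{x_n},
\end{align*}
and let $\mb x^\circ$ attain the minimum. Every policy has $\liminf_T\Age^\pi(T)\ge A^*/2$ (see \eqref{eqn:mix} below). Serving a uniformly random link shows that $A^*\le N^2/p_{\min}$.

If the channels are independent across links, we also have $A^*\le2N^2+2\sum_n1/p_n$. To see this, put $q_n=\min\{p_n,1/N\}$, let each ON link $n$ volunteer independently with probability $q_n/p_n$, and serve a uniformly random volunteer. Jensen's inequality gives $x_n\ge q_n/2$.

Finally, the \emph{displacement number} $\kappa$ is the least positive integer with the following property. Whenever $\mb G\in\mc S$ and $B$ is a subset of some schedule, there is $\mb S\in\mc S$ with
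\begin{align}
\label{eqn:kappa}
B\subseteq\mb S\quad\text{and}\quad|\mb G\setminus\mb S|\le\kappa|B|.
\end{align}
This is a variant of the extendibility parameter of \cite{mestre}, and $\kappa\le K$ always holds. We have $\kappa=1$ if any $K$ links may transmit together, as in both experiments of \cite{li}, and more generally for matroids. For matchings, $\kappa\le2$. For a conflict graph in which no link has more than $d\ge1$ mutually non-conflicting neighbors, $\kappa\le d$.

Our examples and our regret lower bound use \emph{cell networks}. In these, all channels are always ON, the links are partitioned into cells, and each cell is partitioned into options. A schedule consists of one option from each cell. By changing $\mb G$ only in the cells that meet $B$, we see that $\kappa$ is at most the largest size of an option.

\section{Algorithm Design and Performance Analysis}
\label{sec:algorithm}

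The weight of a link has a reward part and an age part. Let $\overline\mu_n(t)$ be the mean of the rewards observed on link $n$ before slot $t$, and let $\log_+u\triangleq\max\{\log u,0\}$. The reward part is $w_n(t)\triangleq1$ if $H_n(t)=0$, and otherwise
\begin{align*}
w_n(t)\triangleq\min\left\{\overline\mu_n(t)+\sqrt{\frac1{H_n(t)}\log_+\frac{Kt}{NH_n(t)}},\ 1\right\}.
\end{align*}
For the age part, set $Y_n(0)=U_n(0)=0$ and, for $t\ge1$,
\begin{align}
\label{eqn:U}
Y_n(t)\triangleq\frac1t\sum_{\tau=1}^tZ_n(\tau),\qquad
U_n(t)\triangleq Z_n(t)Y_n(t)+\frac{Z_n(t)^3}{3t}.
\end{align}
The first term of $U_n(t)$ makes the weight grow faster on links that have often been stale. The second term compensates for the changes of $Y_n(t)$ over time.

\begin{algorithm}[h]
\caption{Self-Tuned Age-Efficient Scheduling (STAES) Algorithm}
Fix a parameter $\beta\ge0$. In slot $t$, observe $\mb C(t)$ and, breaking ties by a fixed rule, use
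\begin{align*}
\widehat{\mb S}(t)\in\argmax_{\mb S\in\mc S}\sum_{n=1}^N\big(U_n(t)+\beta w_n(t)\big)C_n(t)S_n.
\end{align*}
\end{algorithm}

For comparison with \eqref{eqn:old}, we write $\beta=\kappa\eta^2$ in the first two results. We begin with the age.

\begin{proposition}
\label{prop:age}
[Information Freshness Guarantee] For every $\eta\ge0$ and $T\ge1$, the STAES Algorithm with $\beta=\kappa\eta^2$ satisfies
\begin{align*}
\Age(T)\le4A^*+4\kappa N\eta.
\end{align*}
\end{proposition}
\begin{IEEEproof}
We compare $\widehat{\mb S}(t)$ with a schedule into which links with $U_n(t)>\beta\kappa$ have been inserted by \eqref{eqn:kappa}, and apply a sample-path inequality to each link. Appendix \ref{app:age} gives the details.
\end{IEEEproof}

\begin{remark}
The channels enter only through $A^*$, a cost that every policy pays up to a constant. In \eqref{eqn:old}, by contrast, one weak channel multiplies the entire bound.
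\end{remark}

\begin{proposition}
\label{prop:regret}
[Upper Bound on Regret] For every $\eta>0$ and $T\ge1$, the STAES Algorithm with $\beta=\kappa\eta^2$ satisfies
\begin{align*}
\Reg(T)\le\frac{4NT}{\eta}+\frac{4A^*T}{\kappa\eta^2}+20\sqrt{NKT}.
\end{align*}
In particular, for any budget $A\ge8A^*$, the choice $\eta=A/(8\kappa N)$ gives, for all $T\ge1$,
\begin{align}
\label{eqn:budget}
\Age(T)\le A\qquad\text{and}\qquad\Reg(T)\le\frac{64\kappa N^2T}{A}+20\sqrt{NKT}.
\end{align}
\end{proposition}
\begin{IEEEproof}
We make the same insertion into the reward-optimal schedule and then bound the estimation error. See Appendix \ref{app:regret}.
\end{IEEEproof}

\begin{remark}
Let $A$ be the age bound in \eqref{eqn:old} for an LAES parameter $\eta_0\ge7$. Then $A\ge8A^*$, and \eqref{eqn:budget} gives the same age bound with $NT/\eta_0$ replaced by $64\kappa p_{\min}T/(\eta_0+1)$. (For $\eta_0<7$, the regret bound in \eqref{eqn:old} exceeds one seventh of the trivial bound $KT$.) The gain is of order $N/(\kappa p_{\min})$. A factor $N/K$ of this can be recovered by a small change to the proof in \cite{li}. We have not optimized the absolute constants. Table \ref{table} summarizes the comparison.
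\end{remark}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
 & Age budget $A$ & Order of the regret\\
\hline\hline
LAES \cite{li} & $A\ge2N^2/p_{\min}$ & $N^3T/(p_{\min}A)+\sqrt{NKT\log T}$\\
\hline
STAES & $A\ge8A^*$ & $\kappa N^2T/A+\sqrt{NKT}$\\
\hline
Lower bound & $A<A^*/2$ is infeasible for large $T$ & $\kappa N^2T/A+\sqrt{NKT}$\\
\hline
\end{tabular}
\caption{Worst-case regret under an age budget.}
\label{table}
\end{table}

Next, we show that \eqref{eqn:budget} has the right dependence on all five parameters.

\begin{proposition}
\label{prop:lower}
[Lower Bound on Regret] Let $\kappa,K,N,T$ be integers with $1\le\kappa\le K\le N/2$ and $T\ge NK$, and let $A\ge32\kappa N^2/K$. There is a network with $N$ links, schedules of size at most $K$, displacement number at most $\kappa$, and $8A^*\le A$, in which the following holds. Any scheduler that has $\Age(T)\le A$ for all reward distributions has, for some independent Bernoulli rewards,
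\begin{align*}
\Reg(T)\ge\frac1{1000}\left(\frac{\kappa N^2T}{A}+\sqrt{NKT}\right).
\end{align*}
\end{proposition}
\begin{IEEEproof}
The age budget forces many deliveries from worthless links, each of which displaces $\kappa$ valuable ones. The second term is the classical cost of learning. See Appendix \ref{app:lower}.
\end{IEEEproof}

The condition on $A$ excludes only the range in which $\kappa N^2T/A$ exceeds $KT/32$, a constant fraction of the trivial bound.

A given network may admit a much better tradeoff than the worst one. The next result shows that the algorithm adapts to it.

\begin{proposition}
\label{prop:instance}
[Near-Optimality in Every Network] Consider the STAES Algorithm with any $\beta\ge0$.

(i) For every $T\ge1$ and every $\mb x\in\Lambda$ with positive entries,
\begin{align*}
\Age(T)+\beta\frac{\Reg(T)}T\le\sum_{n=1}^N\frac1{x_n}+\beta\Delta(\mb x)+20\beta\sqrt{\frac{NK}T}+\frac{11(1+\log T)}{T}\sum_{n=1}^N\frac1{x_n^2}.
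\end{align*}

(ii) For every $T\ge2A^*$ and every policy $\pi$,
\begin{align*}
\Age(T)+\beta\frac{\Reg(T)}T\le{}&2\Age^\pi(T)+\beta\,\frac{\Reg^\pi(T)+20\sqrt{NKT}+2KA^*}{T}+\frac{192(1+\log T)}{T}\Age^\pi(T)^2.
\end{align*}
\end{proposition}
\begin{IEEEproof}
Part (i) compares $\widehat{\mb S}(t)$ with a stationary rule of rate $\mb x$. Part (ii) applies (i) to a small perturbation of the delivery rates of $\pi$. See Appendix \ref{app:instance}.
\end{IEEEproof}

\begin{remark}
Fix a network. Part (ii) has three consequences. First, if $\beta>0$ and $\Age^\pi(T)\le\Age(T)/2$, then $\Age^\pi(T)$ is bounded by Proposition \ref{prop:age}, and so
\begin{align*}
\Reg(T)\le\Reg^\pi(T)+20\sqrt{NKT}+O(\log T).
\end{align*}
Second, if some policy has long-run age $A$ and long-run regret $\rho>0$ per slot, then $\beta=A/\rho$ gives long-run age at most $3A$ and regret at most $3\rho$ per slot. Hence varying $\beta$ follows the whole tradeoff curve. Third, $\beta=0$ minimizes the long-run age within a factor two, without any channel statistics.
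\end{remark}

Lastly, we show that the factor two is best possible for efficient schedulers. This is so even when $\mc S$ is given as a list, so that maximum-weight schedules are easy to find.

\begin{proposition}
\label{prop:hard}
[Optimality of the Factor Two] Fix $\epsilon\in(0,1)$ and a polynomial $q$. Consider networks with all channels ON and all rewards zero. Suppose that a deterministic scheduler, given the list $\mc S$, computes its first $T$ schedules in time polynomial in $N$, $|\mc S|$ and $T$. If it always satisfies $\Age(T)\le(2-\epsilon)\min_\pi\Age^\pi(T)$ for $T\ge q(N+|\mc S|)$, then $\mathrm P=\mathrm{NP}$.
\end{proposition}
\begin{IEEEproof}
The total age is the sum, over $j$, of the number of links missed by the last $j$ schedules. This allows a reduction from maximum coverage. See Appendix \ref{app:hard}.
\end{IEEEproof}

In this setting $A^*$ and $\min_\pi\Age^\pi(T)$ are at most $N^2$. By Proposition \ref{prop:instance}(ii), STAES with $\beta=0$ therefore meets the same requirements with $2+\epsilon$ in place of $2-\epsilon$, for a suitable $q$.

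\section{Examples}
\label{sec:examples}

We evaluate the algorithm analytically in two networks. No simulations are reported.

\emph{A fully-connected non-fading network.} Let one link be served per slot, and suppose that $d_n\triangleq\mu_1-\mu_n>0$ for $n\ge2$. Put $\Gamma\triangleq\sum_{n\ge2}\sqrt{d_n}$. Take $x_n=(\beta d_n)^{-1/2}$ for $n\ge2$, with $\beta$ so large that the remaining rate $x_1$ is at least $1/2$. Proposition \ref{prop:instance}(i) bounds $\limsup_T(\Age(T)+\beta\Reg(T)/T)$ by $2+2\Gamma\sqrt\beta$. Since $uv\le(u+\beta v)^2/(4\beta)$,
\begin{align*}
\limsup_{T\to\infty}\Age(T)\frac{\Reg(T)}T\le\big(\Gamma+\beta^{-1/2}\big)^2.
\end{align*}
Conversely, Lemma \ref{lem:count} and the Cauchy--Schwarz inequality give $\Age^\pi(T)(\Reg^\pi(T)+2N)/T\ge\Gamma^2/2$ for every policy and every $T\ge2$. So $\Gamma^2$ determines the tradeoff of this network within a factor two, whereas \eqref{eqn:old} gives about $N^3$.

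\emph{A network in which LAES is far from optimal.} Let $m\ge2$, and let every reward equal $1$. Take a cell network with $m$ small cells and one large cell. Each cell has two options, a single link and a block. The block has $2$ links in a small cell and $m^2$ links in the large cell, so $N=m^2+3m+1$.

Under LAES, all UCB estimates equal $1$, and link $n$ has weight $Z_n(t)+\eta$. In a slot $t\ge1$, the single link of the large cell is served only if its weight is at least $m^2(1+\eta)$. Its deliveries are thus at least $(m^2-1)(1+\eta)$ slots apart, and Lemma \ref{lem:count} gives $\liminf_T\Age(T)\ge(m^2-1)(1+\eta)/2$.

If the single link of a small cell has age above $2+\eta$, then the block was served in the previous slot and has weight $2+2\eta$, so the single link is served. Each such service loses one unit of reward, so $\liminf_T\Reg(T)/T\ge m/(3+\eta)$. Therefore
\begin{align*}
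\text{LAES, any }\eta\ge0:\qquad\liminf_{T\to\infty}\Age(T)\frac{\Reg(T)}T\ge\frac{m(m^2-1)}6.
\end{align*}

Now let $\beta\ge m^2$. Consider the stationary rule that serves the single link with probability $1/\sqrt\beta$ in each small cell, and with probability $1/(m\sqrt\beta)$ in the large cell. It has $\sum_n1/x_n\le2(m^2+2m)+2m\sqrt\beta$ and $\beta\Delta(\mb x)\le2m\sqrt\beta$. These sum to at most $8m\sqrt\beta$, and Proposition \ref{prop:instance}(i) yields
\begin{align*}
\text{STAES, any }\beta\ge m^2:\qquad\limsup_{T\to\infty}\Age(T)\frac{\Reg(T)}T\le16m^2.
\end{align*}
In particular, for any $\eta\ge m$, STAES with $\sqrt\beta=24(1+\eta)$ has no more long-run regret per slot than LAES, and its long-run age is at most $192m(1+\eta)$. This is smaller than the age of LAES by a factor $\Omega(\sqrt N)$.

\section{Conclusion}
\label{sec:conclusion}

We determined, up to absolute constants, the worst-case regret of learning-based wireless scheduling under an age budget. It is attained by a maximum-weight scheduler that scales each age by its running average. In every network, the same scheduler attains the best tradeoff up to a factor two in age and a sublinear term in regret. No deterministic polynomial-time scheduler has a smaller factor unless $\mathrm P=\mathrm{NP}$.

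\appendices

\section{Proof of Proposition \ref{prop:age}}
\label{app:age}

We start with a deterministic statement about one link, whose index we omit.

\begin{lemma}
\label{lem:path}
Let $D(0),D(1),\ldots$ be any binary sequence, and define $Z,Y,U$ by \eqref{eqn:dyn} and \eqref{eqn:U}. For all $x>0$ and $T\ge1$,
\begin{align*}
\sum_{t=0}^{T-1}\Big[Z(t)+U(t)\big(D(t)-x\big)\Big]\le\frac Tx+\min\left\{\frac{3T}x,\ \frac{11(1+\log T)}{x^2}\right\}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
The term $t=0$ vanishes, so assume $T\ge2$. Unmarked sums run over $1\le t\le T-1$, where $1\le Z(t)\le t$. Put $a=1/x$.

For $j\ge1$, \eqref{eqn:dyn} gives $Z(t)^jD(t)=Z(t)^j-(Z(t+1)-1)^j$. Multiply by a nonnegative sequence $g(t)$, sum, and shift the index in the second term. Using $Z(1)=1$ and dropping the final nonpositive term, we get
\begin{align}
\label{eqn:parts}
\sum g(t)Z(t)^jD(t)\le\sum\Big[g(t)Z(t)^j-g(t-1)\big(Z(t)-1\big)^j\Big].
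\end{align}
For $j=1$ and $g=Y$, the bracket equals $Y(t)+(Y(t)-Y(t-1))(Z(t)-1)$. This is at most $Y(t)+Z(t)^2/t$, because $Y(t)-Y(t-1)=(Z(t)-Y(t-1))/t\le Z(t)/t$. For $j=3$ and $g(t)=1/(3\max\{t,1\})$, the bracket is at most $(Z(t)^3-(Z(t)-1)^3)/(3t)\le Z(t)^2/t$. Hence $\sum U(t)D(t)\le\sum[Y(t)+2Z(t)^2/t]$, and
\begin{align}
\sum\Big[Z(t)+U(t)\big(D(t)-x\big)\Big]
&\le\sum\big[Z(t)+Y(t)-xZ(t)Y(t)\big]+\sum\frac1t\Big[2Z(t)^2-\frac{Z(t)^3}{3a}\Big]\nonumber\\
&=(T-1)a-x\sum\big(Z(t)-a\big)\big(Y(t)-a\big)+\sum\frac1t\Big[2Z(t)^2-\frac{Z(t)^3}{3a}\Big].\label{eqn:three}
\end{align}

Let $Q(t)\triangleq t(Y(t)-a)$, so that $Q(0)=0$ and $Q(t)-Q(t-1)=Z(t)-a$. Then
\begin{align*}
\sum\big(Z(t)-a\big)\big(Y(t)-a\big)&=\sum\frac{Q(t)\big(Q(t)-Q(t-1)\big)}t
\stackrel{(a)}{\ge}\sum\frac{Q(t)^2-Q(t-1)^2}{2t}\\
&=\frac{Q(T-1)^2}{2(T-1)}+\sum_{t=1}^{T-2}\frac{Q(t)^2}{2t(t+1)}\ge0,
\end{align*}
where step $(a)$ uses $u(u-v)\ge(u^2-v^2)/2$.

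It remains to bound the last sum in \eqref{eqn:three}. For $z\ge0$ we have $2z-z^2/(3a)\le3a$. Since $Z(t)\le t$, the sum is at most $3aT$. We also have $2z^2-z^3/(3a)\le32a^2/3$, with the maximum at $z=4a$. So the sum is at most $11a^2(1+\log T)$ as well.
\end{IEEEproof}

We now prove the proposition. The vectors $\mb U(t)\ge0$ and $\mb w(t)\in[0,1]^N$ are determined by the history before slot $t$. Let $\mb S^\circ(t)$ be drawn, with fresh randomness, by a stationary rule of rate $\mb x^\circ$. Then $\mb C(t)\circ\mb S^\circ(t)$ is independent of that history and has mean $\mb x^\circ$.

Let $\mb G(t)\in\mc S$ be any function of the history and of $\mb C(t)$. Apply \eqref{eqn:kappa} to $\mb G(t)$ and
\begin{align*}
B=\{n:\ C_n(t)S^\circ_n(t)=1,\ U_n(t)>\beta\kappa\},
\end{align*}
and call the resulting schedule $\mb S$. Omitting the argument $t$, we have
\begin{align*}
\ip{\mb U+\beta\mb w}{\mb D}\stackrel{(a)}{\ge}\ip{\mb U+\beta\mb w}{\mb C\circ\mb S}
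&\stackrel{(b)}{\ge}\sum_{n\in B}U_n+\beta\ip{\mb w}{\mb C\circ\mb G}-\beta\kappa|B|\\
&=\sum_{n=1}^N(U_n-\beta\kappa)^+C_nS^\circ_n+\beta\ip{\mb w}{\mb C\circ\mb G},
\end{align*}
where step $(a)$ is the maximum-weight property, and $(b)$ uses \eqref{eqn:kappa} and $0\le w_n\le1$.

Let $y_n\triangleq\min\{x^\circ_n,2/(\kappa\eta)\}$, with $y_n=x_n^\circ$ if $\eta=0$. Taking expectations and using $x^\circ_n(U_n-\beta\kappa)^+\ge y_n(U_n-\beta\kappa)$ gives
\begin{align*}
\beta\,\bE\ip{\mb w}{\mb C\circ\mb G-\mb D}\le\sum_{n=1}^N\bE\big[U_n(D_n-y_n)\big]+\beta\kappa\sum_{n=1}^Ny_n.
\end{align*}
Add $\sum_n\bE[Z_n(t)]$ to both sides, sum over $t$, and apply Lemma \ref{lem:path} to link $n$ with $x=y_n$. Since $\beta\kappa=(\kappa\eta)^2$, we obtain
\begin{align}
\label{eqn:master}
T\Age(T)+\beta\sum_{t=0}^{T-1}\bE\ip{\mb w(t)}{\mb C(t)\circ\mb G(t)-\mb D(t)}
\le T\sum_{n=1}^N\Big(\frac4{y_n}+(\kappa\eta)^2y_n\Big)\le T(4A^*+4\kappa N\eta).
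\end{align}
The last step uses $4/y_n\le4/x^\circ_n+2\kappa\eta$ and $(\kappa\eta)^2y_n\le2\kappa\eta$. For $\mb G(t)=\widehat{\mb S}(t)$ the sum on the left is zero, which proves the proposition.

\section{Proof of Proposition \ref{prop:regret}}
\label{app:regret}

We first bound the cost of using $\mb w(t)$ in place of $\bmu$.

\begin{lemma}
\label{lem:learn}
Under the STAES Algorithm, for every $\mb x\in\Lambda$ and $T\ge1$,
\begin{align*}
\sum_{t=0}^{T-1}\bE\ip{\bmu-\mb w(t)}{\mb x-\mb D(t)}\le20\sqrt{NKT}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
The vector $\mb X(t)$ is independent of the past and of $\mb C(t)$, which together determine $\mb D(t)$. Hence the successive rewards observed on link $n$, continued by independent copies after the horizon, are i.i.d. with mean $\mu_n$. Let $\widehat\mu_{n,s}$ be the mean of the first $s$ of them. Hoeffding's maximal inequality \cite{hoeffding} states that, for $k,v>0$,
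\begin{align}
\label{eqn:hoeffding}
\Pr\{\exists\,s\le k:\ s(\mu_n-\widehat\mu_{n,s})\ge v\}\le e^{-2v^2/k},
\end{align}
and likewise for deviations of the opposite sign. Write $b_m(s)\triangleq\sqrt{\log_+(m/s)/s}$.

\emph{Underestimation.} Fix $t\ge1$ and let $m=Kt/N$. Since $\mu_n\le1$,
\begin{align*}
(\mu_n-w_n(t))^+\le\sup_{s\ge1}\big(\mu_n-\widehat\mu_{n,s}-b_m(s)\big)^+.
\end{align*}
Split the values of $s$ into the blocks $(k/2,k]$, where $k=2^jm$ and $j\in\mathbb Z$. If $\mu_n-\widehat\mu_{n,s}-b_m(s)\ge u>0$ for some $s$ in such a block, then
\begin{align*}
s(\mu_n-\widehat\mu_{n,s})\ge\frac{ku}2+\sqrt{\frac k2\log_+\frac mk}.
\end{align*}
By \eqref{eqn:hoeffding}, this has probability at most $\min\{1,2^j\}e^{-ku^2/2}$. Integrating over $u$ and summing over $j$ gives
\begin{align*}
\bE(\mu_n-w_n(t))^+\le\sqrt{\frac\pi{2m}}\sum_{j\in\mathbb Z}2^{-|j|/2}=(3+2\sqrt2)\sqrt{\frac\pi{2m}}\le7.5\sqrt{\frac N{Kt}}.
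\end{align*}
As $w_n(0)=1$ and $\sum_nx_n\le K$, we conclude that $\sum_{t<T}\bE\ip{\bmu-\mb w(t)}{\mb x}\le15\sqrt{NKT}$.

\emph{Overestimation.} Now let $m=KT/N$ and $\delta=1/\sqrt{2m}$. There are at most $KT$ deliveries. The first deliveries of the links contribute at most $\min\{N,KT\}\le\sqrt{NKT}$ to $\sum_{t<T}\ip{\mb w(t)-\bmu}{\mb D(t)}$. For $s\ge1$, delivery number $s+1$ of link $n$ contributes at most $\delta+b_m(s)+(\widehat\mu_{n,s}-\mu_n-\delta)^+$. Moreover,
\begin{align*}
\sum_{s\ge1}b_m(s)\le\int_0^m\sqrt{\frac{\log(m/s)}s}\,ds=\sqrt{2\pi m},\qquad
\sum_{s\ge1}\bE(\widehat\mu_{n,s}-\mu_n-\delta)^+\le\int_\delta^\infty\sum_{s\ge1}e^{-2su^2}du\le\frac1{2\delta}.
\end{align*}
Therefore
\begin{align*}
\sum_{t<T}\bE\ip{\mb w(t)-\bmu}{\mb D(t)}\le\sqrt{NKT}+\delta KT+N\sqrt{2\pi m}+\frac N{2\delta}=(1+\sqrt2+\sqrt{2\pi})\sqrt{NKT}\le5\sqrt{NKT}.
\end{align*}
Adding the two estimates proves the lemma.
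\end{IEEEproof}

Let $\mb G(t)$ be a function of $\mb C(t)$ that maximizes $\ip{\bmu}{\mb C(t)\circ\mb S}$ over $\mc S$, and let $\mb x^*\in\Lambda$ be its rate vector. Then $\ip{\bmu}{\mb x^*}=r^*$, and
\begin{align*}
\Reg(T)=\sum_{t=0}^{T-1}\bE\ip{\bmu}{\mb x^*-\mb D(t)}
&\stackrel{(a)}{\le}\sum_{t=0}^{T-1}\bE\ip{\mb w(t)}{\mb x^*-\mb D(t)}+20\sqrt{NKT}\\
&\stackrel{(b)}{\le}\frac{T(4A^*+4\kappa N\eta)}{\kappa\eta^2}+20\sqrt{NKT},
\end{align*}
where step $(a)$ is Lemma \ref{lem:learn}, and $(b)$ uses \eqref{eqn:master} and the independence of $\mb C(t)\circ\mb G(t)$ from $\mb w(t)$. If $A\ge8A^*$ and $\eta=A/(8\kappa N)$, then $4A^*+4\kappa N\eta\le A$ and $\kappa\eta^2=A^2/(64\kappa N^2)$. Together with Proposition \ref{prop:age}, this gives \eqref{eqn:budget}.

\section{Proof of Proposition \ref{prop:lower}}
\label{app:lower}

\begin{lemma}
\label{lem:count}
For every policy $\pi$ and every $T\ge2$,
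\begin{align*}
\Age^\pi(T)\ge\sum_{n=1}^N\frac T{2(\bE[H_n(T)]+2)}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
The slots $1,\ldots,T-1$ split into at most $H_n(T)+1$ runs, where $Z_n$ takes the values $1,2,\ldots,\ell_i$ in run $i$. Since $\sum_i\ell_i=T-1\ge1$,
\begin{align*}
2\sum_{t=0}^{T-1}Z_n(t)=\sum_i\ell_i(\ell_i+1)\ge1+\sum_i\ell_i^2\ge\frac{T^2}{H_n(T)+2}.
\end{align*}
The last step is the Cauchy--Schwarz inequality for at most $H_n(T)+2$ numbers with sum $T$. Now take expectations, apply Jensen's inequality, and sum over $n$.
\end{IEEEproof}

Put $R_1\triangleq\kappa N^2T/A$ and $R_2\triangleq\sqrt{NKT}$. Note that $R_2\ge NK\ge\kappa N$.

\emph{Case 1: $R_1\ge32R_2$.} Take a cell network with $g=\lfloor K/\kappa\rfloor\ge K/(2\kappa)$ cells. In each cell, one option is a block of $\kappa$ links with reward $1$. The other $J=N-g\kappa\ge N/2$ links have reward $0$. Each of them is an option by itself, and they are spread as evenly as possible over the cells. Schedules have at most $g\kappa\le K$ links. A cell has at most $\lceil N/g\rceil\le2N/g$ options, so choosing options uniformly shows that $A^*\le2N^2/g\le4\kappa N^2/K\le A/8$.

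Each delivery from a link with reward $0$ costs $\kappa$, so the expected number of such deliveries is $\Reg(T)/\kappa$. Lemma \ref{lem:count} and the Cauchy--Schwarz inequality over these $J$ links give
\begin{align*}
A\ge\frac{TJ^2}{2(\Reg(T)/\kappa+2J)}.
\end{align*}
Hence $\Reg(T)\ge\kappa TJ^2/(2A)-2\kappa J\ge R_1/8-2R_2\ge R_1/16\ge(R_1+R_2)/17$.

\emph{Case 2: $R_1<32R_2$.} Take $K$ cells, each with $\lfloor N/K\rfloor$ or $\lceil N/K\rceil$ links, in which every option is a single link. The displacement number is $1$, and $A^*\le2N^2/K\le A/8$.

We use the following fact from \cite[Theorem 5.1 and its proof]{auer}. For $2\le M\le T$, there is a prior on $M$-armed Bernoulli bandits under which every algorithm has expected regret at least $\sqrt{MT}/20$ relative to the best mean. Draw the means of the cells independently from these priors. From the viewpoint of one cell, the rewards of the other cells are independent randomness, so the bound applies to each cell. Some choice of the means therefore gives
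\begin{align*}
\Reg(T)\ge\frac K{20}\sqrt{\lfloor N/K\rfloor T}\ge\frac{R_2}{30}\ge\frac{R_1+R_2}{990}.
\end{align*}

\section{Proof of Proposition \ref{prop:instance}}
\label{app:instance}

(i) Compare $\widehat{\mb S}(t)$ with the schedule drawn by a stationary rule of rate $\mb x$. The maximum-weight property gives $\bE\ip{\mb U(t)+\beta\mb w(t)}{\mb D(t)-\mb x}\ge0$. Together with Lemma \ref{lem:path}, this yields
\begin{align*}
T\Age(T)+\beta\sum_{t=0}^{T-1}\bE\ip{\mb w(t)}{\mb x-\mb D(t)}
&\le\sum_{n=1}^N\bE\sum_{t=0}^{T-1}\Big[Z_n(t)+U_n(t)\big(D_n(t)-x_n\big)\Big]\\
&\le\sum_{n=1}^N\Big(\frac T{x_n}+\frac{11(1+\log T)}{x_n^2}\Big).
\end{align*}
By Lemma \ref{lem:learn}, the sum on the left is at least
\begin{align*}
\sum_{t=0}^{T-1}\bE\ip{\bmu}{\mb x-\mb D(t)}-20\sqrt{NKT}=\Reg(T)-T\Delta(\mb x)-20\sqrt{NKT}.
\end{align*}
Dividing by $T$ proves (i).

(ii) Note that $T\ge2A^*\ge2$. Write $A_\pi\triangleq\Age^\pi(T)$, and let $x^\pi_n\triangleq\bE[H_n(T)]/T$ under $\pi$. For each $t$, the conditional law of the schedule of $\pi$ given $\mb C(t)$ defines a stationary rule, so the expected delivery vector of $\pi$ lies in $\Lambda$. This remains true if $\pi$ sees the future. By convexity $\mb x^\pi\in\Lambda$, and $\Reg^\pi(T)=T\Delta(\mb x^\pi)$.

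Let $\gamma=2A^*/(T+2A^*)$ and $\mb x=(1-\gamma)\mb x^\pi+\gamma\mb x^\circ\in\Lambda$. Since $x^\circ_n\ge1/A^*$, we have $x_n\ge(1-\gamma)(x^\pi_n+2/T)$. Lemma \ref{lem:count} then gives
\begin{align}
\label{eqn:mix}
A^*\le\sum_{n=1}^N\frac1{x_n}\le2\Big(1+\frac{2A^*}T\Big)A_\pi\le4A_\pi.
\end{align}
It follows that
\begin{align*}
\sum_{n=1}^N\frac1{x_n}\le2A_\pi+\frac{16A_\pi^2}T,\qquad
\sum_{n=1}^N\frac1{x_n^2}\le16A_\pi^2,\qquad
\Delta(\mb x)\le\Delta(\mb x^\pi)+\gamma K\le\frac{\Reg^\pi(T)+2KA^*}T.
\end{align*}
Substituting these into (i) proves (ii), because $16+11\cdot16=192$.

\section{Proof of Proposition \ref{prop:hard}}
\label{app:hard}

We use \cite[Proposition 3.2]{ezra}, which extends a theorem of Feige \cite{feige}. Fix $M>1$ and $\delta\in(0,1/e)$. Given an integer $k$ and a family of subsets of an $N$-element set, each of size $N/k$, it is NP-hard to distinguish between the following cases.

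\emph{Yes:} some $k$ of the sets cover all elements.

\emph{No:} for every $j\le Mk$, any $j$ of the sets cover at most $(1-e^{-j/k}+\delta)N$ elements.

We may assume that $\epsilon$ is rational. Choose an integer $M\ge2$ and $\delta>0$ with $e^{-M}+M\delta\le\epsilon/8$. Instances with $k<4/\epsilon$ can be solved by enumeration, and an instance with an element in no set is a No instance. For any other instance, take the elements as links and the sets as schedules. Run the scheduler for $T=\lceil\max\{q(N+|\mc S|),8Mk/\epsilon\}\rceil$ slots and compute $\Age(T)$. This takes polynomial time.

In the Yes case, the $k$ covering sets are disjoint. Serving them cyclically keeps the total age at most $N(k+1)/2$ in every slot. Hence
\begin{align*}
\Age(T)\le\Big(1-\frac\epsilon2\Big)\Big(1+\frac1k\Big)Nk\le\Big(1-\frac\epsilon4\Big)Nk.
\end{align*}

In the No case, let $t\ge Mk$ and $0\le j<Mk$. At least $(e^{-j/k}-\delta)N$ links are missed by the schedules of slots $t-j,\ldots,t-1$, and each of these links has $Z_n(t)>j$. Thus
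\begin{align*}
\sum_{n=1}^NZ_n(t)=\sum_{j\ge0}\big|\{n:Z_n(t)>j\}\big|\ge N\sum_{j=0}^{Mk-1}\big(e^{-j/k}-\delta\big)\ge Nk\big(1-e^{-M}-M\delta\big)\ge\Big(1-\frac\epsilon8\Big)Nk.
\end{align*}
Since $Mk/T\le\epsilon/8$, we get $\Age(T)\ge(1-\epsilon/8)^2Nk>(1-\epsilon/4)Nk$. The value of $\Age(T)$ therefore distinguishes the two cases, and $\mathrm P=\mathrm{NP}$.

\end{document}
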